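# On optimal rates of drift estimation for a class of supercritical affine diffusions based on finitely many observations

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classifications:* 60J60, 62M05, 62C20, 62L05.
*Key words and phrases:* affine processes, conditional least squares, minimax lower bounds, sequential sampling.

**Abstract.** We consider two-factor affine diffusions in the supercritical regime $\gamma<b<0$ of Bolyog and Pap, under their non-degeneracy condition, with $a>0$ and known diffusion coefficients. Outside one hyperplane of drift parameters, we determine the minimax rate for estimating $\gamma$ from $N$ sequentially timed observations in $[0,T]$, for every $N\geq3$. Three observations attain the rates proved for the continuous time conditional least squares estimator of $(b,\beta,\gamma)$, and two do not. If both factors carry square-root noises which are not perfectly correlated, these rates cannot be improved. If these noises are perfectly correlated, four observations estimate $\gamma$ exponentially more accurately than conditional least squares does from the whole path, while three do not. In that case, times fixed in advance match the four sequential observations only if their number is at least of order $T$.

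## 1 Introduction

Two-factor affine diffusions include the Heston model and several short rate models. They are the solutions of

$$
\begin{cases}
dY_t=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t,\\
dX_t=(\alpha-\beta Y_t-\gamma X_t)\,dt+\sigma_2\sqrt{Y_t}\,\bigl(\varrho\,dW_t+\sqrt{1-\varrho^2}\,dB_t\bigr)+\sigma_3\,dL_t,
\end{cases}\tag{1.1}
$$

where $(W,B,L)$ is a standard Wiener process, $a,\sigma_1,\sigma_2,\sigma_3\geq0$ and $|\varrho|\leq1$. We suppose throughout that

$$
a>0,\quad \gamma<b<0,\quad \sigma_1>0,\quad\text{and either}\quad \sigma_3>0\ \text{ or }\ \bigl(a-\tfrac{\sigma_1^2}{2}\bigr)(1-\varrho^2)\sigma_2^2>0.\tag{1.2}
$$

Bolyog and Pap [7] studied the conditional least squares estimator (CLSE) of $\theta=(a,b,\alpha,\beta,\gamma)$ based on $(Y_t,X_t)_{t\in[0,T]}$. Under (1.2) and $\alpha\beta\leq0$, their Theorem 7.3 gives mixed normal limits for the errors in $b$, $\beta$ and $\gamma$, divided respectively by

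$$
e^{bT/2},\qquad e^{bT/2},\qquad e^{(\gamma-b/2)T}.\tag{1.3}
$$

The limit for $\gamma$ has the law of $k\sigma_2\sqrt{V_Y}\,\xi/V_X$. Here $k=k(b,\gamma)>0$, $V_Y=\lim e^{bt}Y_t$, $V_X=\lim e^{\gamma t}X_t$, and $\xi$ is an independent standard normal variable. So the third order in (1.3) is exact for the CLSE when $\sigma_2>0$.

We ask how far (1.3) can be improved, and how much of the path is needed. The statistician may look at the process $N$ times, choosing each time on the basis of the earlier observations. The intercepts $a$ and $\alpha$ are unknown nuisance parameters. As in [7], the diffusion coefficients are known.

For the Heston model, Barczy and Pap [2] described the maximum likelihood estimator based on continuous observations. Benke and Pap [6] studied the local asymptotics of the corresponding experiments.

Ben Alaya, Dahbi and Fathallah [4, 5] treated a multidimensional version of (1.1) with a non-singular correlation matrix and without the term $\sigma_3\,dL_t$. In a special supercritical case they obtained limit theorems for the maximum likelihood estimator and for the CLSE, the latter also from equidistant high frequency data. Barczy [1] studied the CLSE for one-dimensional supercritical branching processes with immigration observed at integer times. In these works the observation times are given.

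The choice of a limited number of times was studied through Fisher information by Becker and Kersting [3] for the pure birth process, and by Javeed and Hooker [12] for diffusions. It is also known that a smooth component of a hypoelliptic diffusion yields unusually accurate information over short steps, see Gloter and Yoshida [9] and Fukasawa and Ogihara [8]. Our upper bounds use this effect: for $|\varrho|=1$ the model (1.1) becomes nearly hypoelliptic as $Y$ grows. We are not aware of earlier minimax bounds over observation schemes for (1.1).

To describe the results, put

$$
r:=\frac{\varrho\sigma_2}{\sigma_1},\qquad
\kappa:=\bigl((1-\varrho^2)\sigma_2^2+\sigma_3^2e^{bT}\bigr)^{1/2},\qquad
\omega_N:=\begin{cases}1,&N=3,\\ (\kappa^2+\kappa/N)^{1/2},&4\leq N\leq\infty,\end{cases}\tag{1.4}
$$

where $N=\infty$ stands for the whole path. Assume (1.2), a non-random initial value with $Y_0>0$, and $\beta\neq r(b-\gamma)$. We prove that the local minimax error for $\gamma$, over all estimators and all sequential choices of $N\geq3$ times, has the exact order

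$$
\omega_N\,e^{(\gamma-b/2)T}
$$

in probability, uniformly in $N$ and on compact parameter sets (Theorems 3.3, 5.2 and 6.1). The order for $b$ is $e^{bT/2}$. The order for $\beta$ is $(|r|+\omega_N)e^{bT/2}$, except that we do not prove this lower bound when both $N=3$ and $\sigma_2=0$. Two observations do not allow locally uniformly consistent estimation of $\beta$ (Theorem 7.1).

Hence, if $\sigma_2>0$ and $|\varrho|<1$, the rates (1.3) are optimal, and the smallest number of observations attaining them is three. If $\sigma_2>0$ and $|\varrho|=1$, a case covered by [7, Theorem 7.3] when $\sigma_3>0$, the rate of the CLSE of $\gamma$ is exponentially far from optimal:

| data | minimax error for $\gamma$ |
|---|---|
| 3 observations | $e^{(\gamma-b/2)T}$, the order of the CLSE |
| 4 observations | $e^{(\gamma-b/4)T}$ |
| $N\geq4$ observations | $e^{\gamma T}(1+e^{-bT/2}/N)^{1/2}$ |
| all times $k/n\leq T$ | $e^{\gamma T}(1+e^{-bT/2}/n)$ |
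| the whole path | $e^{\gamma T}$ |

In this case, matching four sequential observations takes exponentially many equidistant ones. If $b$ ranges over an interval, it takes order $T$ observations at the best times fixed in advance (Theorems 3.3 and 5.3).

The gain is not confined to $|\varrho|=1$. For fixed $\sigma_2,\sigma_3>0$ the upper bounds are uniform in $\varrho$. So for $|\varrho|<1$ and large $T$, the error from four observations is at most of order $(1-\varrho^2)^{1/4}$ times that of the CLSE.

## 2 The affine two-factor model

The initial value $(y_0,x_0)$ is non-random, with $y_0>0$. Let $\mathcal P$ be the set of parameters $p=(\theta,\sigma_1,\sigma_2,\sigma_3,\varrho)$ satisfying (1.2). Equation (1.1) has a pathwise unique strong solution [7, Proposition 2.1]. We denote the underlying filtration by $(\mathcal F_t)$.

Throughout, $\mathcal K\subset\mathcal P$ is compact. The letters $K$ and $c$ denote positive constants which depend only on $\mathcal K$ and $(y_0,x_0)$, and may change from line to line. The symbols $O_P$ and $o_P$ refer to $T\to\infty$. They are uniform in $p\in\mathcal K$, in the number of observations and in their times. We write $\mathrm{TV}$ for the total variation distance, and $H^2(P,Q):=1-\int\sqrt{dP\,dQ}$.

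As in the proof of [7, Lemma 7.2], we remove the correlation by setting $Z:=X-rY$. Put

$$
\lambda:=-b,\quad \mu:=-\gamma,\quad A:=\alpha-ra,\quad C:=\beta-r(\mu-\lambda),\quad \Sigma:=\sigma_2\sqrt{1-\varrho^2}.
$$

Then $0<\lambda<\mu$ and

$$
dY_t=(a+\lambda Y_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t,\qquad dZ_t=(A-CY_t+\mu Z_t)\,dt+dM_t,\tag{2.1}
$$

where $dM_t=\Sigma\sqrt{Y_t}\,dB_t+\sigma_3\,dL_t$. Thus $d\langle M\rangle_t=S(Y_t)\,dt$ with $S(y):=\Sigma^2y+\sigma_3^2$.

Observing $(Y,X)$ is the same as observing $(Y,Z)$, and $\theta\mapsto(a,\lambda,A,C,\mu)$ is a linear bijection. The hyperplane excluded in the Introduction is $\{C=0\}$. On $\mathcal K$ we have

$$
S(y)\geq c\quad(y\geq1),\qquad ce^{-\lambda T/2}\leq\kappa\leq K.\tag{2.2}
$$

**2.1 Lemma.** *For the solution of (2.1) started at $(y,z)$, and for all $t\geq0$,*

$$
\begin{aligned}
0\leq \mathbb EY_t-ye^{\lambda t}&\leq K(t\wedge1)e^{\lambda t},&\operatorname{Var}Y_t&\leq K(1+y)(t\wedge1)e^{2\lambda t},\\
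|\mathbb EZ_t-ze^{\mu t}|&\leq K(1+y)(t\wedge1)e^{\mu t},&\operatorname{Var}Z_t&\leq K(1+y)(t\wedge1)e^{2\mu t}.
\end{aligned}
$$

**Proof.** By Itô's formula,

$$
\begin{aligned}
e^{-\lambda t}Y_t&=y+a\int_0^te^{-\lambda u}du+\sigma_1\int_0^te^{-\lambda u}\sqrt{Y_u}\,dW_u,\\
e^{-\mu t}Z_t&=z+\int_0^te^{-\mu u}(A-CY_u)\,du+\int_0^te^{-\mu u}dM_u.
\end{aligned}\tag{2.3}
$$

Taking expectations and using the Itô isometry in the first line gives the bounds for $Y$. Insert these in the second line, apply Minkowski's inequality to the Lebesgue integral, and use $\mu-\lambda\geq c$. $\square$

The limits in the next lemma appear in [7, Lemmas 4.4 and 7.2]. We need them uniformly in $p$ and without the condition $\alpha\beta\leq0$.

**2.2 Lemma.** *There are random variables $V_Y,V_X$ such that*

$$
\sup_{t\geq T}|e^{-\lambda t}Y_t-V_Y|+\sup_{t\geq T}|e^{-\mu t}Z_t-V_X|=o_P(1).
$$

*The variables $\sup_{t\geq0}e^{-\lambda t}Y_t$, $\sup_{t\geq0}e^{-\mu t}|Z_t|$, $1/V_Y$ and $1/|V_X|$ are $O_P(1)$. Moreover, $\int_0^Tdt/S(Y_t)=O_P(T)$.*

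**Proof.** By Lemma 2.1 and Doob's inequality, the supremum over $t\geq T$ of the increment on $[T,t]$ of each integral in (2.3) has $L^2$-norm at most $Ke^{-cT}$. This gives the limits and the bounds on the suprema.

By [7, Proposition B.1], for $u\geq0$,
$$
\mathbb Ee^{-uY_t}\leq\Bigl(1+\frac{\sigma_1^2u(e^{\lambda t}-1)}{2\lambda}\Bigr)^{-2a/\sigma_1^2}.
$$
Markov's inequality with $u=e^{-\lambda t}/x$ gives $\mathbb P(e^{-\lambda t}Y_t\leq x)\leq Kx^c$ for $t\geq1$ and $x>0$. Hence $1/V_Y=O_P(1)$.

If $\int_1^2Y_u\,du\leq x$, then $Y_u\leq2x$ on at least half of $[1,2]$. So this event also has probability at most $Kx^c$. Given $W$, the variable $V_X$ is normal with variance
$$
\int_0^\infty e^{-2\mu u}S(Y_u)\,du\geq c\Bigl(1\wedge\int_1^2Y_u\,du\Bigr).
$$
Hence $1/|V_X|=O_P(1)$.

For the last claim, write $\mathcal K$ as a union of two compact sets, with $\sigma_3\geq c$ on the first, and with $\Sigma\geq c$ and $a':=a-\sigma_1^2/2\geq c$ on the second. On the first set the claim is trivial. On the second, $Y$ stays positive, and with $I_t:=\int_0^tdu/Y_u$ Itô's formula gives

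$$
\frac{a'}2I_t=\log\frac{e^{-\lambda t}Y_t}{y_0}+\Bigl(-\sigma_1\int_0^t\frac{dW_u}{\sqrt{Y_u}}-\frac{a'}2I_t\Bigr).
$$

The supremum of the bracket is $O_P(1)$ by the exponential martingale inequality. So $I_\infty=O_P(1)$. $\square$

## 3 Estimators based on finitely many observations

**3.1 Definition.** *An $N$-scheme is a sequence of times $0\leq\tau_1\leq\dots\leq\tau_N\leq T$ such that $\tau_1$ is non-random and $\tau_{i+1}$ is a measurable function of $(Y_{\tau_k},X_{\tau_k})_{k\leq i}$. Its data are $(Y_{\tau_k},X_{\tau_k})_{k\leq N}$. It is deterministic if all the times are non-random. The $n$-grid is the deterministic scheme formed by the times $k/n\leq T$. The data of the $\infty$-scheme are the whole path on $[0,T]$.*

For $\omega>0$ put

$$
R_b(\omega):=e^{bT/2},\qquad R_\beta(\omega):=(|r|+\omega)e^{bT/2},\qquad R_\gamma(\omega):=\omega\,e^{(\gamma-b/2)T}.
$$

Near time $T$, a difference quotient of $Z$ with step $\delta$ measures the drift with a variance of order at most $e^{\lambda T}(\kappa^2/\delta+\delta)$. The first term comes from $M$, and the second from the unobserved motion of $Y$. This suggests the step $\delta\approx\kappa$. Two such measurements, one time unit apart, separate $C$ from $\mu$.

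Let $t_1:=\lfloor T\rfloor-2$ and $t_2:=t_1+1$. Let $\delta\in(0,1]$ and $m\in\mathbb N$ be measurable functions of $Y_{t_1}$ with $m\delta\leq1$. We observe the process at the times $t_j+i\delta$, where $0\leq i\leq m$ and $j=1,2$, and we put

$$
\bar Y_j:=\frac1m\sum_{i=0}^{m-1}Y_{t_j+i\delta},\qquad
\bar Z_j:=\frac1m\sum_{i=0}^{m-1}Z_{t_j+i\delta},\qquad
\dot Z_j:=\frac{Z_{t_j+m\delta}-Z_{t_j}}{m\delta}.
$$

Let $(\tilde q_1,\tilde q_2)$ solve the two linear equations $\dot Z_j=\tilde q_1\bar Z_j-\tilde q_2\bar Y_j$. With $\psi(\lambda,\mu):=\int_0^1e^{\delta(\lambda x+\mu(1-x))}dx$, define

$$
\tilde\lambda:=\log\frac{Y_{t_2}}{Y_{t_1}},\qquad
\tilde\mu:=\frac{\log(1+\delta\tilde q_1)}{\delta},\qquad
\tilde C:=\frac{\tilde q_2}{\psi(\tilde\lambda,\tilde\mu)}.
$$

The estimators are $\tilde b:=-\tilde\lambda$, $\tilde\gamma:=-\tilde\mu$ and $\tilde\beta:=\tilde C+r(\tilde\mu-\tilde\lambda)$. Undefined expressions are set to zero.

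**3.2 Lemma.** *Let $\hat\omega^2:=(\kappa^2+\delta^2)/(m\delta)$. If $\hat\omega=O_P(\omega)$ for some non-random $\omega=\omega(p,T)\leq K$, then $\tilde\varphi-\varphi=O_P(R_\varphi(\omega))$ for $\varphi=b,\beta,\gamma$.*

**Proof.** Lemmas 2.1 and 2.2 give $Y_{t_2}/Y_{t_1}-e^\lambda=O_P(e^{-\lambda T/2})$, which proves the claim for $b$.

Put $q_1:=(e^{\mu\delta}-1)/\delta$ and $q_2:=C\psi(\lambda,\mu)$. For $t=t_j+i\delta$,

$$
Z_{t+\delta}-Z_t-\delta(q_1Z_t-q_2Y_t)=\int_t^{t+\delta}e^{\mu(t+\delta-u)}\Bigl\{\bigl[A-C(Y_u-e^{\lambda(u-t)}Y_t)\bigr]du+dM_u\Bigr\}.
$$

By Lemma 2.1, given $\mathcal F_t$, the right-hand side has mean at most $K\delta$ in absolute value, and variance at most $K\delta\bigl((\delta^2+\Sigma^2)(1+Y_t)+\sigma_3^2\bigr)$. The centred terms for different $i$ are orthogonal given $\mathcal F_{t_1}$. So the residuals $\eta_j:=\dot Z_j-q_1\bar Z_j+q_2\bar Y_j$ satisfy

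$$
\mathbb E(\eta_j^2\mid\mathcal F_{t_1})\leq K\Bigl(1+\frac{(\delta^2+\Sigma^2)(1+Y_{t_1})+\sigma_3^2}{m\delta}\Bigr)=O_P(e^{\lambda T}\omega^2).
$$

Here we used $\hat\omega\geq\kappa$ and (2.2). Hence $\eta_j=O_P(\omega e^{\lambda T/2})$.

Put $l(x):=m^{-1}\sum_{i<m}e^{xi\delta}\in[1,e^x]$ for $x>0$. By Lemma 2.2,

$$
\bar Z_2\bar Y_1-\bar Z_1\bar Y_2=e^{(\lambda+\mu)t_1}\,l(\lambda)\,l(\mu)\bigl((e^\mu-e^\lambda)V_XV_Y+o_P(1)\bigr).
$$

The reciprocal of this determinant is therefore $O_P(e^{-(\lambda+\mu)T})$. Cramer's rule yields

$$
\tilde q_1-q_1=\frac{\eta_2\bar Y_1-\eta_1\bar Y_2}{\bar Z_2\bar Y_1-\bar Z_1\bar Y_2}=O_P\bigl(\omega e^{(\lambda/2-\mu)T}\bigr),\qquad
\tilde q_2-q_2=\frac{\eta_2\bar Z_1-\eta_1\bar Z_2}{\bar Z_2\bar Y_1-\bar Z_1\bar Y_2}=O_P\bigl(\omega e^{-\lambda T/2}\bigr).
$$

If $|\tilde q_1-q_1|\leq1/2$, then $|\tilde\mu-\mu|\leq2|\tilde q_1-q_1|$. This proves the claim for $\gamma$.

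Near $(\lambda,\mu)$ we have $\psi\geq1$ and $\|\nabla\psi\|\leq K\delta$. Also $\delta^2\leq\delta/m\leq\hat\omega^2$. Thus $\tilde C-C=O_P(\omega e^{-\lambda T/2})$, and the claim for $\beta$ follows. $\square$

**3.3 Theorem.** *Let $\mathcal K\subset\mathcal P$ be compact. In each of the following cases there are estimators such that $\tilde\varphi-\varphi=O_P(R_\varphi(\omega))$ for $\varphi=b,\beta,\gamma$:*

*(i) a suitable $N$-scheme, $3\leq N\leq\infty$, with $\omega=\omega_N$;*

*(ii) the $n$-grid, $n\in\mathbb N$, with $\omega=\kappa+1/n$;*

*(iii) a suitable deterministic scheme of at most $KT$ times, with $\omega=\omega_4$.*

*Neither the schemes nor the estimators depend on $\theta$.*

**Proof.** (i) For $N=3$ take $m=\delta=1$. Only the times $t_1$, $t_1+1$ and $t_1+2$ are used.

For $N\geq4$ take

$$
\delta=\delta_*:=1\wedge\Bigl(\Sigma^2+\frac{\sigma_3^2}{1+Y_{t_1}}\Bigr)^{1/2},\qquad m:=\bigl(\lfloor N/2\rfloor-1\bigr)\wedge\lfloor1/\delta\rfloor .
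$$

At most $2m+2\leq N$ times are used. By Lemma 2.2, both $\delta/\kappa$ and $\kappa/\delta$ are $O_P(1)$. Hence $\hat\omega^2=O_P(1)\,\kappa/m=O_P(\kappa/N+\kappa^2)$.

(ii) Take $\delta=1/n$ and $m=n$.

(iii) Let $\Lambda:=\max_{\mathcal K}\lambda$. Observe at $t_j$ and $t_j+2^{-k}$ for $0\leq k\leq\lceil\Lambda T\rceil$ and $j=1,2$. Take $m=1$, and let $\delta$ be one of these numbers $2^{-k}$ nearest to $\delta_*$. Since $2^{-\Lambda T}\leq e^{-\lambda T/2}$, again $\delta/\kappa$ and $\kappa/\delta$ are $O_P(1)$. So $\hat\omega^2=O_P(\kappa)=O_P(\omega_4^2)$. $\square$

## 4 Distance between transition probabilities

In Sections 4–6 we assume that $C\neq0$ on $\mathcal K$. For $v=(v_1,v_2)$, let $p+v$ be the parameter in which $(C,\mu)$ is replaced by $(C',\mu'):=(C+v_1,\mu+v_2)$. The values of $a,\lambda,A$ and the diffusion coefficients are kept. The drift of $Z$ then changes by

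$$
D_t:=v_2Z_t-v_1Y_t .
$$

Between two observations this change can be hidden in the noise $M$, or it can be compensated by bending the unobserved path of $Y$. The next lemma takes the cheaper option. The technique is coupling by change of measure, which Guillin and Wang [10] used for degenerate diffusions.

**4.1 Lemma.** *Let $\|v\|\leq c$, $y\geq1$, $z\in\mathbb R$ and $\delta\in(0,1]$. Start (2.1) at $(y,z)$, and put $d:=\sup_{t\leq\delta}|\mathbb E_pD_t|$. Then the laws of $(Y_\delta,Z_\delta)$ under $p$ and $p+v$ satisfy*

$$
H^2\leq K\Bigl(\frac{d^2\delta}{S(y)+y\delta^2}+\|v\|^2y\delta+\frac\delta y\Bigr).
$$

**Proof.** We work under $p$, with $\|v\|$ so small that $|C'|$ is bounded away from zero. Let $\zeta:=\delta\wedge\inf\{t:Y_t\leq y/4\}$. On $\{\zeta<\delta\}$, the martingale in the first line of (2.3) reaches $-3y/4$ before time $\delta$. Doob's inequality gives $\mathbb P(\zeta<\delta)\leq K\delta/y$.

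On $[0,\zeta]$ the process $U:=\sqrt Y$ satisfies

$$
dU_t=f(U_t)\,dt+\frac{\sigma_1}2dW_t,\qquad f(x):=\frac{4a-\sigma_1^2}{8x}+\frac{\lambda x}2,
$$

and $f$ is Lipschitz on $[1/4,\infty)$.

Let $g,h$ be non-random $C^1$ functions on $[0,\delta]$ which vanish at both endpoints, with $|h|\leq1/4$. Define

$$
U':=U+h,\qquad Y':=(U')^2,\qquad Z':=Z+g+\Sigma hB .
$$

Then $(Y',Z')=(Y,Z)$ at times $0$ and $\delta$. On $[0,\zeta]$ we have $U'\geq\sqrt y/4$ and

$$
dU'=f(U')\,dt+\frac{\sigma_1}2(dW+u^W dt),\qquad
dZ'=(A-C'Y'+\mu'Z')\,dt+\Sigma U'dB+\sigma_3dL+w\,dt,
$$

where

$$
u^W:=\frac2{\sigma_1}\bigl(\dot h+f(U)-f(U')\bigr),\qquad
w:=-D+C'(2Uh+h^2)+\dot g-\mu'g+\Sigma(\dot h-\mu'h)B .
$$

Put $(u^B,u^L):=(\Sigma U',\sigma_3)\,w/S(Y')$ and $u:=(u^W,u^B,u^L)$. On $[0,\zeta]$, the process $(Y',Z')$ solves (2.1) with parameter $p+v$, driven by $(W,B,L)+\int u\,dt$. Since $S(Y')\geq S(y)/16$, Lemma A.1 gives

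$$
H^2\leq K\Bigl(\frac\delta y+\int_0^\delta(\dot h_t^2+h_t^2)\,dt+\frac1{S(y)}\int_0^\delta\mathbb Ew_t^2\,dt\Bigr).\tag{4.1}
$$

Write $\bar D_t:=\mathbb ED_t$ and $\bar U_t:=\sqrt y\,e^{\lambda t/2}$. By Lemma 2.1, for $t\leq\delta$,

$$
\mathbb E(D_t-\bar D_t)^2\leq K\|v\|^2y\delta,\qquad
\mathbb E(U_t-\bar U_t)^2\leq\frac{\mathbb E(Y_t-ye^{\lambda t})^2}{y}\leq K\delta.\tag{4.2}
$$

First take $g=h=0$. Then (4.1), (4.2) and (2.2) yield

$$
H^2\leq K\Bigl(\frac{d^2\delta}{S(y)}+\|v\|^2y\delta+\frac\delta y\Bigr).\tag{4.3}
$$

Next take

$$
h_t:=\chi\,\frac t\delta\Bigl(1-\frac t\delta\Bigr),\qquad g_t:=\int_0^te^{\mu'(t-s)}(\bar D_s-2C'\bar U_sh_s)\,ds,
$$

where the constant $\chi$ is determined by $g_\delta=0$. Then $|\chi|\leq Kd/\sqrt y$. We claim that

$$
H^2\leq K\Bigl(\frac{d^2}{y\delta}+\|v\|^2y\delta+\frac\delta y\Bigr).\tag{4.4}
$$

If $|\chi|>1$, then $d^2/(y\delta)\geq c$, and (4.4) holds because $H^2\leq1$. Otherwise $|h|\leq1/4$, $|\dot h|\leq|\chi|/\delta$, and

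$$
w=-(D-\bar D)+2C'(U-\bar U)h+C'h^2+\Sigma(\dot h-\mu'h)B .
$$

By (4.2) and $\mathbb EB_t^2\leq\delta$, we obtain $\int_0^\delta\mathbb Ew_t^2\,dt\leq K(\|v\|^2y\delta^2+\chi^2)$. Also $\int_0^\delta(\dot h_t^2+h_t^2)\,dt\leq K\chi^2/\delta$. So (4.1) gives (4.4).

The smaller of (4.3) and (4.4) gives the asserted bound. $\square$

## 5 Lower bounds: at least four observations

We say that *the lower bound holds at $p$ with $\omega$* if, for $\varphi=b,\beta,\gamma$ and for every estimator $\check\varphi$ based on the data of the scheme,

$$
\sup_{\|\theta'-\theta\|\leq1/T}\mathbb P_{\theta'}\bigl(|\check\varphi-\varphi'|\geq cR_\varphi(\omega)\bigr)\geq\frac14 .\tag{5.1}
$$

Here $\varphi'$ is the corresponding coordinate of $\theta'$. The diffusion coefficients and $R_\varphi(\omega)$ are those of $p$. Our rates vary only by bounded factors on this ball, so (5.1) is a converse to Theorem 3.3.

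We use Le Cam's two-point argument. Suppose that two parameters in the ball, or two priors on it, give laws of the data with $\mathrm{TV}\leq1/2$. If their values of $\varphi$ are at least $2cR_\varphi(\omega)$ apart, then (5.1) follows.

We first enlarge the data of an $N$-scheme with $N<\infty$. Put $T_0:=\lfloor T/2\rfloor$, reveal the path on $[0,T_0]$, and replace each $\tau_i$ by $\tau_i\vee T_0$. Whenever a gap in the sequence $T_0,\tau_1,\dots,\tau_N$ has length $\Delta>1$, divide it into $\lceil\Delta\rceil$ equal parts and reveal the process at the division points.

This gives times $T_0=s_0\leq s_1\leq\dots\leq T$ with steps $\delta_j:=s_{j+1}-s_j\leq1$. Each $s_{j+1}$ is determined by the data up to $s_j$. Repeating the last time makes their number non-random. A step is called *short* if $0<\delta_j<1/2$. Only undivided gaps can be short, so there are at most $N$ short steps. Define

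$$
J:=\sum_{j\text{ short}}e^{-\lambda(T-s_j)}\frac{\delta_j}{\kappa^2+\delta_j^2}.
$$

Comparison with an integral gives

$$
\sum_j\delta_je^{-\lambda(T-s_j)}\leq1/\lambda.\tag{5.2}
$$

Let $\Xi\geq1$ be the smallest number such that $Y_t\leq\Xi e^{\lambda t}$ and $|Z_t|\leq\Xi e^{\mu t}$ for all $t\geq0$, and $Y_t\geq e^{\lambda t}/\Xi$ for all $t\geq T_0$. By Lemma 2.2, $\Xi=O_P(1)$, and the event $\{Y_t\geq1\text{ for all }t\geq T_0/2\}$ has probability tending to one uniformly. Pathwise bounds below are understood on this event.

We say that $v$ has *size* $\varepsilon\in(0,1]$ if

$$
|v_1|\leq\varepsilon e^{-\lambda T/2},\qquad |v_2|\leq\varepsilon e^{(\lambda/2-\mu)T}.
$$

Since $\mu>\lambda$, this implies

$$
D_t^*:=|v_1|Y_t+|v_2|(Y_t+|Z_t|)\leq3\varepsilon\,\Xi\,e^{\lambda t-\lambda T/2},\qquad t\leq T.\tag{5.3}
$$

A quantity is *negligible* if it tends to zero in probability when first $T\to\infty$ and then $\varepsilon\downarrow0$, uniformly in all other choices.

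Let $H_{\rm in}^2$ be the squared Hellinger distance between the laws of the path on $[0,T_0]$ under $p$ and $p+v$. Let $H_j^2$ and $d_j$ be the quantities of Lemma 4.1 for the starting point $(Y_{s_j},Z_{s_j})$ and the step $\delta_j$. Put

$$
\Gamma_j:=\frac{d_j^2\,\delta_j}{S(Y_{s_j})+Y_{s_j}\delta_j^2}.
$$

**5.1 Lemma.** *If $v$ has size $\varepsilon$, then, under $p$,*

$$
H_{\rm in}^2+\sum_jH_j^2\leq K\sum_{j\text{ short}}\Gamma_j+\text{a negligible term},\qquad
\sum_{j\text{ short}}\Gamma_j\leq K\varepsilon^2\,\Xi^3J .
$$

**Proof.** Lemma 2.1 gives $d_j\leq KD^*_{s_j}$. Moreover,
$$
S(Y_{s_j})+Y_{s_j}\delta_j^2\geq e^{\lambda s_j}(\kappa^2+\delta_j^2)/\Xi.
$$
Hence, by (5.3),

$$
\Gamma_j\leq K\varepsilon^2\,\Xi^3e^{-\lambda(T-s_j)}\frac{\delta_j}{\kappa^2+\delta_j^2}.
$$

This proves the second inequality. By (5.2), the steps which are not short contribute at most $K\varepsilon^2\Xi^3$ to $\sum_j\Gamma_j$. The other two terms of Lemma 4.1 have sums at most $K\varepsilon^2\Xi$ and $\Xi Te^{-\lambda T_0}$, respectively.

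For the initial segment, apply Lemma A.1 with $(Y',Z')=(Y,Z)$ and $u=-(0,\Sigma\sqrt Y,\sigma_3)D/S(Y)$. It gives $H^2_{\rm in}\leq3\,\mathbb E(1\wedge I)$, where

$$
I=\int_0^{T_0}\frac{D_t^2}{S(Y_t)}\,dt\leq9\varepsilon^2\,\Xi^2e^{-\lambda T}\int_0^{T_0}\frac{e^{2\lambda t}}{S(Y_t)}\,dt .
$$

The part of the last integral over $[0,T_0/2]$ is $O_P(Te^{\lambda T_0})$ by Lemma 2.2. The rest is at most $Ke^{2\lambda T_0}$ by (2.2). Since $2T_0\leq T$, we get $I=O_P(\varepsilon^2)$. $\square$

The bounds for $H_j^2$ in this proof are pathwise. They remain valid when $v$ is a function of the data up to $s_j$.

**5.2 Theorem.** *Let $\mathcal K\subset\mathcal P$ be compact, with $\beta\neq r(b-\gamma)$ on $\mathcal K$. There are $c,T^*>0$ such that, for all $T\geq T^*$ and $p\in\mathcal K$, the lower bound holds at $p$*

*(i) with $\omega=\omega_N$, for every $N$-scheme with $4\leq N\leq\infty$;*

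*(ii) with $\omega=\kappa+1/n$, for the $n$-grid, $n\in\mathbb N$.*

*For $N=\infty$ the condition $\beta\neq r(b-\gamma)$ is not needed.*

**Proof.** First replace $\lambda$ by $\lambda':=\lambda+\varepsilon e^{-\lambda T/2}$, keeping $a,A,C,\mu$. Apply Lemma A.1 to the whole path, with $(Y',Z')=(Y,Z)$ and $u=((\lambda-\lambda')\sqrt Y/\sigma_1,0,0)$. Then $\int_0^T\|u\|^2dt\leq K\varepsilon^2\Xi$. So $\mathrm{TV}\leq1/2$ for a small fixed $\varepsilon$ and all large $T$. This change moves $b$ by $\varepsilon e^{bT/2}$ and $\beta$ by $\varepsilon|r|e^{bT/2}$. For every scheme, it proves (5.1) for $b$, and for $\beta$ with the rate $|r|e^{bT/2}$.

Now let $N<\infty$, and suppose that $J\leq J^*$ for a non-random $J^*$. Put $\omega:=(1+J^*)^{-1/2}$, and take either

$$
v=(\varepsilon\omega e^{-\lambda T/2},\,0)\qquad\text{or}\qquad v=(0,\,\varepsilon\omega e^{(\lambda/2-\mu)T}).
$$

Both have size $\varepsilon\omega$. By Lemmas 5.1 and A.2, the total variation distance between the laws of the enlarged data under $p$ and $p+v$ is negligible. The first choice moves $\beta$ by $\varepsilon\omega e^{bT/2}$, and the second moves $\gamma$ by $\varepsilon R_\gamma(\omega)$. Together with the first paragraph, this shows:

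$$
\text{if }J\leq J^*,\text{ then the lower bound holds at }p\text{ with }\omega=(1+J^*)^{-1/2}.\tag{5.4}
$$

For an $N$-scheme, (5.2) gives $J\leq K/\kappa^2$. The inequality $\delta/(\kappa^2+\delta^2)\leq1/(2\kappa)$ gives $J\leq N/(2\kappa)$. For the $n$-grid all steps equal $1/n$, so $J\leq K/(\kappa^2+n^{-2})$. As $\kappa\leq K$, this proves (ii), and (i) for finite $N$.

For $N=\infty$, take the same two vectors $v$ with $\omega=1\wedge\kappa$. Apply Lemma A.1 on $[0,T]$, with the process $u$ used for $H_{\rm in}^2$. By (5.3), the additional part of $I$ is
$$
\int_{T_0}^T\frac{D_t^2}{S(Y_t)}\,dt\leq K\varepsilon^2\omega^2\,\Xi^3/\kappa^2=O_P(\varepsilon^2).
$$
This argument does not use Lemma 4.1, so it does not require $C\neq0$. $\square$

**5.3 Theorem.** *Suppose that $(1-\varrho^2)\sigma_2^2=0$. Let $\mathcal K\subset\mathcal P$ be a segment on which $b$ runs through $[b_1,b_2]$, $b_1<b_2$, all other coordinates are fixed, and $\beta\neq r(b-\gamma)$. There are $c,T^*>0$ with the following property. For every $T\geq T^*$ and every deterministic $N$-scheme with $N<\infty$, the lower bound holds at some $p\in\mathcal K$ with*

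$$
\omega^2=1\wedge\frac{\kappa T}N .
$$

*In particular, deterministic schemes with $N=o(T)$ cannot attain the rate $R_\gamma(\omega_4)$ uniformly on a neighbourhood of $\mathcal K$.*

**Proof.** The steps $\delta_j$ are non-random and do not depend on $\lambda$. We have $J\leq J^*(\lambda):=\sum_{j\text{ short}}\delta_j/(\kappa^2+\delta_j^2)$. Here $\kappa=\sigma_3e^{-\lambda T/2}$, so $d\kappa/d\lambda=-T\kappa/2$, and

$$
\int_{-b_2}^{-b_1}\kappa J^*(\lambda)\,d\lambda\leq\frac2T\sum_{j\text{ short}}\int_0^\infty\frac{\delta_j\,dx}{x^2+\delta_j^2}\leq\frac{\pi N}T .
$$

Hence $J^*(\lambda)\leq KN/(\kappa T)$ for some $\lambda\in[-b_2,-b_1]$, and (5.4) applies. If $N=o(T)$, then $\omega^2/\omega_4^2\geq c\,(\kappa^{-1}\wedge T/N)\to\infty$. $\square$

## 6 Lower bounds: three observations

Three observations may contain a close pair, which measures one linear combination of $C$ and $\mu$ very accurately. We therefore perturb the parameter in the direction which leaves this combination unchanged. Since that direction depends on the data, we put a flat prior on $C$.

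**6.1 Theorem.** *Let $\mathcal K\subset\mathcal P$ be compact, with $\beta\neq r(b-\gamma)$ on $\mathcal K$. There are $c,T^*>0$ such that, for all $T\geq T^*$, all $p\in\mathcal K$ and every 3-scheme, (5.1) holds with $\omega=1$ for $\varphi=b$ and $\varphi=\gamma$. If $\sigma_2>0$ on $\mathcal K$, it also holds for $\varphi=\beta$.*

**Proof.** The claims for $b$ and $\beta$ follow from Theorem 5.2 with $N=\infty$, since $|r|+\kappa\geq c\sigma_2$.

For $\gamma$ we use the enlarged data, so that $T_0\leq\tau_1\leq\tau_2\leq\tau_3$. Let $\mathcal D$ denote these data up to time $\tau_1$; they determine $\tau_2$. For $|x|\leq2\varepsilon$ and $i\in\{0,1\}$, put

$$
p_{x,i}:=p+\bigl(xe^{-\lambda T/2},\ i\varepsilon^2e^{(\lambda/2-\mu)T}\bigr).
$$

For large $T$ these parameters lie in a fixed compact subset of $\mathcal P\cap\{C\neq0\}$, to which the previous estimates apply. Under $p_{x,i}$, let $Q_{x,i}$ be the law of $\mathcal D$, and let $\Pi_{x,i}$ be the conditional law of the remaining data given $\mathcal D$.

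*Step 1: the first observation.* A short step within $\mathcal D$ must start at $T_0$. By (2.2), its contribution to $J$ is at most $e^{-\lambda(T-T_0)}/(2\kappa)\leq K$. By Lemmas 5.1 and A.2, $\mathrm{TV}(Q_{x,i},Q_{0,0})$ is negligible, uniformly in $x$ and $i$.

*Step 2: the direction.* Let $|x|\leq\varepsilon$, and work under $p_{x,0}$. Define

$$
v_2:=\varepsilon^2e^{(\lambda/2-\mu)T},\qquad
v_1:=v_2\,\frac{\mathbb E(Z_{\tau_2}\mid\mathcal D)}{\mathbb E(Y_{\tau_2}\mid\mathcal D)}=:\ell(x)\,e^{-\lambda T/2}.
$$

Then $p_{x,0}+v=p_{x+\ell(x),1}$ and

$$
\mathbb E(D_{\tau_2}\mid\mathcal D)=0.\tag{6.1}
$$

By (2.3), $\ell$ is an affine function of $x$ whose coefficients are functions of $\mathcal D$. By Lemma 2.1,

$$
|\ell(x)|\leq K\varepsilon^2e^{(\mu-\lambda)(\tau_2-\tau_1-T)}\,\frac{Y_{\tau_1}+|Z_{\tau_1}|}{Y_{\tau_1}}\leq K\varepsilon^2\,\Xi^2 .
$$

Let $G$ be the event that $Y_{\tau_1}\geq1$ and $\max_{|x|\leq\varepsilon}|\ell(x)|\leq\varepsilon^{3/2}$. It is determined by $\mathcal D$, and its complement has negligible probability. On $G$, the vector $v$ has size $\varepsilon$. Put $\Pi'_x:=\Pi_{x+\ell(x),1}$ on $G$, and $\Pi'_x:=\Pi_{x,0}$ otherwise.

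*Step 3: the short steps.* We show that

$$
\mathrm{TV}(Q_{x,0}\otimes\Pi_{x,0},\ Q_{x,0}\otimes\Pi'_x)\quad\text{is negligible, uniformly in }|x|\leq\varepsilon.\tag{6.2}
$$

By Lemma A.2 and the pathwise bounds of Lemma 5.1, it suffices to show that, on $G$, $\Gamma_j$ is negligible for the short steps after $\tau_1$. These can only be $[\tau_1,\tau_2]$ and $[\tau_2,\tau_3]$. On a step starting at $s$, the conditional mean of $D_t$ has time derivative at most $KD_s^*$ in absolute value, by (2.1) and Lemma 2.1.

If $[\tau_1,\tau_2]$ is short, (6.1) therefore gives $d_j\leq K\delta_jD^*_{\tau_1}$. By (5.3),

$$
\Gamma_j\leq\frac{d_j^2}{Y_{\tau_1}\delta_j}\leq K\varepsilon^2\,\Xi^3.
$$

If $[\tau_2,\tau_3]$ is short, then $d_j\leq|D_{\tau_2}|+K\delta_jD^*_{\tau_2}$. Since $\delta/(S(y)+y\delta^2)\leq K/\sqrt y$ for $y\geq1$, we get

$$
\Gamma_j\leq K\frac{D_{\tau_2}^2}{\sqrt{Y_{\tau_2}}}+K\varepsilon^2\,\Xi^3 .
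$$

By (6.1), Lemma 2.1 and $\tau_2-\tau_1\leq T$,

$$
\mathbb E(D_{\tau_2}^2\mid\mathcal D)\leq KY_{\tau_1}\bigl(v_1^2e^{2\lambda(\tau_2-\tau_1)}+v_2^2e^{2\mu(\tau_2-\tau_1)}\bigr)\leq K\varepsilon^2Y_{\tau_1}e^{2\lambda(\tau_2-\tau_1)-\lambda T}.
$$

Hence
$$
\frac{D_{\tau_2}^2}{\sqrt{Y_{\tau_2}}}=O_P(\varepsilon^2)\,e^{\lambda(3\tau_2/2-\tau_1-T)}.
$$
This is $O_P(\varepsilon^2)$, because $\tau_2\leq T$ and $\tau_1\geq T/2-1$. So (6.2) holds.

*Step 4: mixing.* Let $\nu$ be the uniform distribution on $[-\varepsilon,\varepsilon]$, and put $P_i:=\int Q_{x,i}\otimes\Pi_{x,i}\,\nu(dx)$. On $G$, the image of $\nu$ under the affine map $x\mapsto x+\ell(x)$ is uniform on an interval whose endpoints are within $\varepsilon^{3/2}$ of $\pm\varepsilon$. Its total variation distance from $\nu$ is thus at most $2\sqrt\varepsilon$.

Write $\approx$ for a negligible total variation distance. Using in turn (6.2), Step 1, the last observation and Step 1 again, we obtain

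$$
P_0\approx\int Q_{x,0}\otimes\Pi'_x\,\nu(dx)\approx Q_{0,0}\otimes\int\Pi'_x\,\nu(dx)\approx Q_{0,0}\otimes\int\Pi_{x,1}\,\nu(dx)\approx P_1 .
$$

So $\mathrm{TV}(P_0,P_1)\leq1/2$ for a small fixed $\varepsilon$ and all large $T$. The values of $\gamma$ under the two priors differ by $\varepsilon^2R_\gamma(1)$, which gives (5.1). $\square$

**6.2 Remark.** For $N=3$, $\sigma_2=0$ and $\beta\neq0$, Theorems 3.3 and 5.2 place the minimax error for $\beta$ between the orders $e^{3bT/4}$ and $e^{bT/2}$. We have not determined it exactly.

## 7 Lower bounds: two observations

**7.1 Theorem.** *Let $p\in\mathcal P$, and let $\mathcal U$ be a neighbourhood of $\theta$. No family of 2-schemes admits estimators of $\beta$ which are consistent as $T\to\infty$, uniformly on $\mathcal U$.*

**Proof.** Pass to a sequence $T\to\infty$ along which the non-random time $\tau_1$ either is bounded or tends to infinity. We reveal the whole path of $Y$ and vary only $(C,\mu)$. Under $(C',\mu')$, given $Y$ and $Z_s=z$, the variable $Z_{s+\Delta}$ is normal, with mean and variance

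$$
e^{\mu'\Delta}\Bigl(z+\int_0^\Delta e^{-\mu'u}(A-C'Y_{s+u})\,du\Bigr),\qquad
e^{2\mu'\Delta}\int_0^\Delta e^{-2\mu'u}S(Y_{s+u})\,du.\tag{7.1}
$$

Suppose first that $\tau_1\leq t^*$. Changing $C$ to $C+\varepsilon$ keeps the variances. In each of the two transitions it shifts the mean by at most

$$
\varepsilon\sup_{s\leq t^*,\,t>s}\ \int_s^te^{-\mu u}Y_u\,du\ \Bigl(\int_s^te^{-2\mu u}S(Y_u)\,du\Bigr)^{-1/2}
$$

standard deviations. The supremum is almost surely finite, since $S(Y)$ is positive and continuous and $\int_0^\infty e^{-\mu u}Y_u\,du<\infty$. So $\mathrm{TV}\leq1/2$ for a small fixed $\varepsilon$, while $\beta$ moves by $\varepsilon$.

Suppose now that $\tau_1\to\infty$. We compare two priors, with $C'=C$ and $C'=C+\varepsilon$ respectively. In both, $\mu'$ is uniform on $[\mu-\varepsilon/\tau_1,\mu+\varepsilon/\tau_1]$.

Let $T\to\infty$ and then $\varepsilon\downarrow0$. By (7.1) with $s=0$, the conditional mean and variance of $e^{-\mu\tau_1}Z_{\tau_1}$ given $Y$ converge almost surely, uniformly over both priors, to common limits. The limiting variance is positive. At a negligible cost in total variation, we may therefore give $(Y,Z_{\tau_1})$ its law under $p$.

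Put $z:=Z_{\tau_1}$ and $\Delta:=\tau_2-\tau_1$. If $\Delta=0$, the second observation adds nothing. Otherwise the mean of $Z_{\tau_2}$ in (7.1) equals $ze^{F\Delta}$, where

$$
F:=\mu'+\frac{\log(1+q)}\Delta,\qquad q:=\frac1z\int_0^\Delta e^{-\mu'u}(A-C'Y_{\tau_1+u})\,du .
$$

By Lemma 2.2, uniformly over the priors,
$$
|q|+|\partial q/\partial\mu'|=(\Delta\wedge1)\,O_P(e^{(\lambda-\mu)\tau_1}).
$$
So $F$ is well defined with probability tending to one, and $|F-\mu'|+|\partial F/\partial\mu'-1|=o_P(1/\tau_1)$. Under either prior, the conditional law of $F$ is therefore within $o_P(1)$, in total variation, of the uniform law of $\mu'$.

With probability tending to one, $1/2\leq S(Y_{\tau_1+u})/S(Y_{\tau_1})\leq2e^{\lambda u}$ for all $u\geq0$. Hence the variance in (7.1) equals

$$
(1+o_P(1))\,e^{2F\Delta}\int_0^\Delta e^{-2\mu u}S(Y_{\tau_1+u})\,du,
$$

uniformly in $\Delta$ and over the priors. Up to $o_P(1)$ in total variation, the two mixed conditional laws of $Z_{\tau_2}$ thus coincide.

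So again $\mathrm{TV}\leq1/2$ for a small fixed $\varepsilon$ and large $T$. The values of $\beta$ under the two priors are at least $\varepsilon-o(1)$ apart, which rules out uniform consistency. $\square$

## Appendix

## A Two bounds for distances between laws

Both lemmas are standard consequences of Girsanov's theorem and of the theory of Hellinger processes, see Jacod and Shiryaev [11, Chapters IV and V]. We prove the forms used above. Recall that $H$ is a metric, that $H^2\leq\mathrm{TV}\leq\sqrt2H$, and that $2H^2$ is at most the Kullback–Leibler divergence.

**A.1 Lemma.** *Let $p,p'$ have the same diffusion coefficients, and let $\zeta\leq t$ be a stopping time. Let $u$ be a progressively measurable process with $I:=\int_0^\zeta\|u_s\|^2ds<\infty$ almost surely. Suppose that, under $p$, a continuous adapted process $(Y',Z')$ starts at $(Y_0,Z_0)$ and solves (2.1) on $[0,\zeta]$ with parameter $p'$ and driving process $(W,B,L)+\int u\,ds$. Let $\Phi$ be a measurable function of the path on $[0,t]$ such that $\Phi(Y',Z')=\Phi(Y,Z)$ on $\{\zeta=t\}$. Then the laws of $\Phi(Y,Z)$ under $p$ and $p'$ satisfy*

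$$
H^2\leq2\,\mathbb P(\zeta<t)+3\,\mathbb E(1\wedge I).
$$

**Proof.** Let $\zeta':=\zeta\wedge\inf\{s:\int_0^s\|u\|^2\geq1\}$. By Girsanov's theorem, $(W,B,L)+\int_0^{\cdot\wedge\zeta'}u\,ds$ is a Wiener process under an equivalent measure $\mathbb Q$. The Kullback–Leibler divergence of $\mathbb P$ with respect to $\mathbb Q$ is $\mathbb E(1\wedge I)/2$.

Let $(Y'',Z'')$ be the strong solution with parameter $p'$ driven by this process. Under $\mathbb Q$ it has the law corresponding to $p'$. By pathwise uniqueness it equals $(Y',Z')$ on $[0,\zeta']$. Hence $\Phi(Y'',Z'')=\Phi(Y,Z)$ on $\{\zeta'=t\}$, and the triangle inequality gives

$$
H^2\leq2\,\mathbb P(\zeta'<t)+2H^2(\mathbb P,\mathbb Q)\leq2\,\mathbb P(\zeta<t)+2\,\mathbb P(I\geq1)+\tfrac12\mathbb E(1\wedge I).
$$

Finally, $\mathbb P(I\geq1)\leq\mathbb E(1\wedge I)$. $\square$

**A.2 Lemma.** *Let $P,P'$ be two laws of a finite sequence, each given by transition kernels. Let $H_j^2$ be the squared Hellinger distance between their $j$-th kernels, regarded as a function of the preceding terms. Then, for $\eta\in(0,1)$,*

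$$
\mathrm{TV}(P,P')\leq P\Bigl(\sum_jH_j^2>\eta\Bigr)+2\sqrt{2\eta}.
$$

**Proof.** Define $P''$ by using at step $j$ the kernel of $P'$ if $\sum_{i\leq j}H_i^2\leq\eta$, and the kernel of $P$ otherwise. Along every history, the squared distances between the kernels of $P$ and $P''$ sum to at most $\eta$. Backward induction, using $(1-x)(1-y)\geq1-x-y$ for $x,y\geq0$, gives $H^2(P,P'')\leq\eta$. Thus $\mathrm{TV}(P,P'')\leq\sqrt{2\eta}$.

The measures $P'$ and $P''$ agree on $\{\sum_jH_j^2\leq\eta\}$. Hence

$$
\mathrm{TV}(P',P'')\leq P''\Bigl(\sum_jH_j^2>\eta\Bigr)\leq P\Bigl(\sum_jH_j^2>\eta\Bigr)+\sqrt{2\eta},
$$

and the triangle inequality completes the proof. $\square$

## References

[1] M. Barczy, Stable convergence of conditional least squares estimators for supercritical continuous state and continuous time branching processes with immigration. arXiv:2207.14056.

[2] M. Barczy and G. Pap, Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations. arXiv:1310.4783.

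[3] N. Becker and G. Kersting, Design problems for the pure birth process. *Adv. Appl. Probab.* 15 (1983), 255–273.

[4] M. Ben Alaya, H. Dahbi and H. Fathallah, Asymptotic properties of AD(1,n) model and its maximum likelihood estimator. arXiv:2303.08467.

[5] M. Ben Alaya, H. Dahbi and H. Fathallah, On conditional least squares estimation for the AD(1,n) model. arXiv:2406.07653.

[6] J. M. Benke and G. Pap, Local asymptotic quadraticity of statistical experiments connected with a Heston model. arXiv:1501.03664.

[7] B. Bolyog and G. Pap, On conditional least squares estimation for affine diffusions based on continuous time observations. arXiv:1703.02376.

[8] M. Fukasawa and T. Ogihara, Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions. arXiv:2005.14599.

[9] A. Gloter and N. Yoshida, Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.

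[10] A. Guillin and F.-Y. Wang, Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253 (2012), 20–40.

[11] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[12] A. Javeed and G. Hooker, Timing observations of diffusions. arXiv:1709.00771.
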